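# Solving Request-Response Games with Costs and a Fixed Number of Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weinert showed that it is ExpTime-complete to decide whether Player 0 can answer every request with cost at most $b$ in a request-response game with costs. The hardness relies on an unbounded number $d$ of request-response pairs. We determine the complexity for every fixed $d$, with costs and $b$ given in binary. The problem is ExpTime-complete already for three pairs that share a single cost function. For two pairs it is PSpace-complete, and NP-complete if the cost function is shared.

For fixed $d\ge3$ and $\varepsilon>0$, no deterministic multi-tape Turing machine solves the problem in time $b^{d-2-\varepsilon}$ times a polynomial in the size of the game. For fixed $d\ge2$, and up to factors polynomial in the size of the arena, the worst-case memory Player 0 needs is $b^{d-1}$ in general and $b^{d-2}$ for a shared cost function.

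## 1 Introduction

Infinite games on graphs are a standard model for the synthesis of reactive systems, and quantitative winning conditions allow us to ask how well a specification can be met. A basic specification is the request-response condition [16]. It consists of $d$ pairs of sets of vertices. Player 0 must ensure that each visit to the first set of a pair, a request, is followed by a visit to the second, a response. Such games with $n$ vertices can be solved in time $O(n^2d^22^d)$ [16], and solving them is ExpTime-complete [7].

In a request-response game with costs [17], each pair has a non-negative cost function on the edges. The *threshold problem* asks whether Player 0 can keep the cost between every request and its response at most $b$. Weinert [17] solves it by a quantitative reduction to a vertex-ranked game that stores one counter per pair. This places the problem in ExpTime. It also yields optimal strategies of size $O(nB^dd2^d)$, where $W$ is the largest cost of an edge and $B=d2^dnW$ bounds the optimal cost whenever that is finite. ExpTime-completeness is also known for Streett games with costs, the prefix-independent variant [18], and for multi-dimensional window parity games [4].

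These hardness results use unboundedly many pairs or dimensions, and they already hold with zero or unit costs. They leave open how hard a small specification with large costs is. Results on related models do not settle this either. Reachability with several cost bounds is PSpace-complete [3], but there costs are never reset. For consumption games, which have resets, Brázdil et al. [2] place the corresponding problem between PSpace and ExpTime. The threshold problem for parity games with weights is ExpTime-complete [14], but that model allows negative weights.

In this work, we settle the threshold problem for every number of pairs. We also treat *uniform* games, in which all pairs share one cost function, as they do when cost is elapsed time.

**Contributions.** Our main result is the following classification, for costs and bounds in binary (Theorem 12). The first row is routine and is included for completeness.

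| Pairs | Uniform games | All games |
|---|---|---|
| $d=1$ | P-complete | P-complete |
| $d=2$ | NP-complete | PSpace-complete |
| each $d\ge3$ | ExpTime-complete | ExpTime-complete |

Moreover, for each $d\ge3$ we rule out the running time $b^{d-2-\varepsilon}|\mathcal G|^{O(1)}$ on deterministic multi-tape Turing machines, even for uniform games $\mathcal G$ and without any complexity assumption (Theorem 15). For $d\ge2$, we lower the size of strategies to $O(dn(b+2)^{d-1})$, and to $O(d^2|E|(b+2)^{d-2})$ for uniform games with edge set $E$ (Theorem 6). Both exponents of $b$ are optimal (Theorem 16).

After fixing notation in Section 2, we prove the upper bounds in Section 3. They use certificates that describe a strategy only at those moments when some pair has no open request. Saving memory by passing to a worse, but still winning, state is an idea of Colcombet, Fijalkow, and Horn [8]; see also [5]. Our treatment of two different cost functions between such moments, including the PSpace-hardness, follows Brihaye and Goeminne [3].

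In Section 4, we develop the reductions behind the lower bounds. The difficulty is that all counters of a uniform game grow at the same rate, and smaller values are always better for Player 0. We show that they can nevertheless store a queue indefinitely. One ingredient, folding a pair of values by min and max, is taken from the work of Fearnley, Ibsen-Jensen, and Savani on priced timed games [10]. In Section 5, we derive the lower bounds on complexity, time, and memory.

## 2 Preliminaries

We write $[n]=\{0,\dots,n-1\}$ and compare vectors componentwise.

### 2.1 Arenas and Strategies

An *arena* $(V,V_0,V_1,E,v_I)$ is a finite directed graph without dead ends, with a partition of the vertices between Player 0 (she) and Player 1 (he) and an initial vertex $v_I$. We let $n=|V|$. A *play* is an infinite path from $v_I$. A *strategy* for Player $i$ picks a successor after each play prefix ending in $V_i$.

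A finite-state strategy has a set $M$ of memory states, an initial state, an update function $M\times V\to M$ that reads each newly entered vertex, and a next-move function $V_i\times M\to V$. Its *size* is $|M|$. The *1-attractor* of a set consists of the vertices from which Player 1 can force a visit to that set.

**Proposition 1** ([12]). *Given an arena with non-negative edge costs and a target set, one can compute in polynomial time, for each vertex, the least cost with which Player 0 can force a visit to the target. A single positional strategy attains all these values.*

### 2.2 Request-Response Games with Costs

A *request-response game with costs* $\mathcal G$ consists of an arena and, for each *condition* $c\in[d]$, a pair $Q_c,P_c\subseteq V$ and a function $\mathrm{Cost}_c\colon E\to\mathbb N$. It is *uniform* if all $\mathrm{Cost}_c$ coincide. We write $|\mathcal G|$ for the length of its binary encoding.

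A visit to $Q_c$ is a *request*. Its cost is the sum of $\mathrm{Cost}_c$ up to the first visit to $P_c$ at the same or a later position, and $\infty$ if there is none. The cost of a play is the supremum of the costs of its requests. The cost of a strategy for Player 0 is the supremum over the plays consistent with it. She *wins with respect to $b$* if she has a strategy of cost at most $b$. The threshold problem is to decide this, given $\mathcal G$ and $b$.

**Proposition 2** ([17, Theorem 14]). *The threshold problem is in ExpTime.*

## 3 Certificates

Fix $\mathcal G$ and $b$. We may assume $Q_c\cap P_c=\emptyset$ for all $c$. By adding a fresh initial vertex, we may also assume that $v_I$ poses no request.

A *configuration* is a pair $(v,r)$ with $r\in\{\bot,0,\dots,b\}^d$. Condition $c$ is *closed* if $r(c)=\bot$. Otherwise it is *open*, and its *charge* $r(c)$ is the cost incurred so far by its oldest unanswered request. The initial configuration $s_I$ has no open condition.

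A move along $(v,v')$ first adds $\mathrm{Cost}_c(v,v')$ to the charge of each open $c$. It *overflows* if some charge now exceeds $b$. It then closes each $c$ with $v'\in P_c$, and opens with charge 0 each closed $c$ with $v'\in Q_c$. A play has cost at most $b$ if and only if no move overflows and every condition is closed infinitely often. A configuration is *winning* if Player 0 can enforce this from it.

We write $s\le\hat s$ if both configurations have the same vertex and the same open conditions, and no charge is larger in $s$ than in $\hat s$. A move that does not overflow from $\hat s$ does not overflow from $s$, and it preserves this relation.

Now let $d\ge2$. A configuration is *full* if all conditions are open, and a *checkpoint* otherwise. A *segment* is a non-empty sequence of moves from a checkpoint to the next checkpoint. A condition that is open at both ends of a segment is open throughout. Let $\mathrm{next}(c,s)$ be the first condition among $c,c+1,\dots$ (modulo $d$) that is open in $s$, or $c$ if there is none.

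Let $X$ be a set of pairs $(s,c)$, each consisting of a checkpoint $s$ and a *pointer* $c\in[d]$. Let $\prec$ be a strict linear order on $X$. A segment from $s$ to $s'$ is *good for* $(s,c)\in X$ if it does not overflow and has a *witness*, that is, a pair $(\hat s,c')\in X$ such that

- $s'\le\hat s$ and $c'=\mathrm{next}(c,s')$, and
- $(\hat s,c')\prec(s,c)$ if $c$ is open in both $s$ and $s'$.

We call $(X,\prec)$ a *certificate* if $(s_I,0)\in X$ and if, for each $(s,c)\in X$, Player 0 can force from $s$ the completion of a segment that is good for $(s,c)$.

**Lemma 3.** *Let $d\ge2$. Player 0 wins with respect to $b$ if and only if there is a certificate. In that case, there is one with at most $d^2(b+2)^{d-2}$ pairs per vertex.*

*Proof.* Given a certificate, Player 0 starts from $(s_I,0)$, forces a good segment, continues as if she were at its witness, and repeats. The actual configuration is always at most the pretended one, so no move overflows.

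Suppose that some $c^*$ eventually stays open. From then on, each new pointer is an open condition. The pointer advances cyclically and cannot pass $c^*$, so it is eventually constant. The witnesses then descend in $\prec$ forever, which is impossible.

Conversely, let $s_I$ be winning. Let $X$ contain all $(s,c)$ such that $s$ is a winning checkpoint and either

- no condition is open in $s$, or
- $c$ is open in $s$, and no winning configuration arises from $s$ by increasing the charge of $c$.

Per vertex there are at most $d$ pairs of the first kind. A pair of the second kind is determined by its vertex, by $c$, by one closed condition, and by the other $d-2$ entries. So there are at most $d+d(d-1)(b+2)^{d-2}\le d^2(b+2)^{d-2}$ pairs per vertex.

For a winning $s$ in which $c$ is open, let $D_c(s)$ be the least number of moves within which Player 0 can force $c$ to close, without overflow and visiting only winning configurations. It is finite by König's lemma. Order the pairs $(s,c)$ of the second kind, with $s=(v,r)$, lexicographically by
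$$(b-r(c),\ D_c(s)),$$
and extend this arbitrarily to a linear order $\prec$ on $X$.

From a pair $(s,c)$ of the first kind, Player 0 follows a winning strategy. From one of the second kind, she decreases $D_c$ with every move. Either way, the segment ends without overflow in a winning checkpoint $s'$. Let $c'=\mathrm{next}(c,s')$. If $c'$ is open in $s'$, obtain $\hat s$ by raising its charge to the largest winning value. Otherwise let $\hat s=s'$. Then $(\hat s,c')\in X$.

Suppose that $c$ is open in $s$ and in $s'$. Then $c'=c$, and the charge of $c$ does not decrease from $s$ to $s'$ to $\hat s$. Either it increases, or $\hat s=s'$ and $D_c(\hat s)<D_c(s)$. In both cases $(\hat s,c)\prec(s,c)$. ∎

To check a certificate, we must handle the part of a segment in which all conditions are open.

**Lemma 4.** *Let $(X,\prec)$ and $(s,c)\in X$ be given, and let a move from $s$ lead without overflow to a full configuration $(u,r)$. Whether Player 0 can force from there a segment that is good for $(s,c)$ is decidable in polynomial space.*

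*If $\mathcal G$ is uniform, it is decidable in polynomial time. Moreover, a positional strategy then suffices, and the witness can be chosen to depend only on the last vertex of the segment.*

*Proof.* The segment ends at the first vertex $w$ in $P=\bigcup_{i}P_i$. Until then, charges only accumulate. Hence, whether the segment is good depends only on $w$ and on the vector $t$ of costs incurred since $u$. Call $(w,t)$ *acceptable* if it is good. This is decidable in polynomial time, and a witness for $(w,t)$ is one for every $(w,t')$ with $t'\le t$.

Let $D(v,t)$ be the least number of moves within which Player 0 can force an acceptable end from vertex $v$ with accumulated costs $t$. If she can force one at all, $D(v,t)$ is finite by König's lemma. Also, $D$ is monotone in $t$. If she decreases $D$ with every move, then no vertex repeats, because $t$ never decreases. So it suffices to search the game tree to depth $n$, which takes polynomial space.

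If $\mathcal G$ is uniform, $t$ is a single number. For $w\in P$, let $\beta(w)\le b$ be the largest $t$ such that $(w,t)$ is acceptable, or $-1$ if there is none. It is found by binary search. Replace the outgoing edges of each $w\in P$ by one edge of cost $b-\beta(w)$ to a fresh target. Player 0 can force a good segment if and only if she can force a visit to the target from $u$ with cost at most $b$. Now apply Proposition 1, and use at $w$ a witness for $(w,\beta(w))$. ∎

### 3.1 Solving Games with at Most Two Pairs

For two pairs, the number of elements in the certificate of Lemma 3 does not depend on $b$.

**Theorem 5.** *The threshold problem is in P for $d=1$, in PSpace for $d=2$, and in NP for uniform games with $d=2$.*

*Proof.* For $d=2$, guess an ordered set of at most $4n$ pairs. Check that it is a certificate by inspecting the first moves from each pair and applying Lemma 4 to those that reach a full configuration. This is correct by Lemma 3. It yields membership in NP for uniform games, and in NPSpace $=$ PSpace in general.

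For $d=1$, start with $Y=V$. In the sub-arena induced by $Y$, use Proposition 1 to find the vertices of $Q_0$ from which Player 0 cannot force a visit to $P_0$ with cost at most $b$. Remove their 1-attractor from $Y$, and repeat until nothing changes. By induction, no strategy of cost at most $b$ allows a visit to a removed vertex. Within the final $Y$, the strategy of Proposition 1 answers every request with cost at most $b$. Thus she wins if and only if $v_I\in Y$. ∎

### 3.2 The Size of Strategies

A certificate also serves as a memory structure.

**Theorem 6.** *Let $d\ge2$. If Player 0 wins $\mathcal G$ with respect to $b$, then she has a strategy of cost at most $b$ and size $O(dn(b+2)^{d-1})$. If $\mathcal G$ is uniform, she has one of size $O(d^2|E|(b+2)^{d-2})$.*

*Proof.* We implement the strategy from the proof of Lemma 3.

In a uniform game, the memory holds the current pair $(s,c)\in X$ at a checkpoint. If the next move completes a segment, the memory changes to its witness. If it leads to a full configuration at $u$, the memory changes to $(s,c,u)$. By Lemma 4, this triple and the current vertex determine both the remaining moves of the segment and its witness. As $u$ is a successor of the vertex of $s$, there are at most $(n+|E|)d^2(b+2)^{d-2}$ memory states.

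For arbitrary games, declare every configuration to be a checkpoint. The proof of Lemma 3 applies unchanged, except that it now gives at most $d+d(b+2)^{d-1}$ pairs per vertex. Segments are single moves, so $X$ itself suffices as memory. ∎

## 4 Circuit Games

We now introduce an intermediate model that describes how the counters of a uniform game can be made to compute.

A *circuit* $f$ is a finite directed acyclic multigraph with a designated output node and integer weights on its arcs. Sinks are labeled by variables, and all other nodes by min or max. Given integer values for the variables, a sink takes the value of its variable. Any other node takes the minimum or maximum, over its outgoing arcs, of the weight of the arc plus the value of its target. Thus circuits are built from min, max, and the addition of constants.

A circuit is *played* by walking from the output to a sink. Player 0 chooses at min nodes and Player 1 at max nodes. The *outcome* is the variable $x$ reached and the total weight $\alpha$ of the path. By induction on the nodes, for any assignment of the variables, Player 0 can force $x+\alpha\le f$ and Player 1 can force $x+\alpha\ge f$.

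A *circuit game with $d\ge2$ registers* is an arena in which each edge $e$ carries a circuit $f_e(\xi_0,\dots,\xi_{d-1},\eta)$. A state consists of a vertex and a *register vector*, that is, some $z\in\mathbb Z^d$ with $z_{d-1}=0$. Initially $z=0$. In each round, the owner of the current vertex picks an outgoing edge $e$, and $f_e$ is played.

- If the outcome is $(\xi_c,\alpha)$, the play stops. Player 0 wins if and only if $z_c+\alpha\le0$.
- If the outcome is $(\eta,\alpha)$, the play continues at the target of $e$ with the vector
$$\mathrm{sh}(z,\alpha)=(z_1+\alpha,\dots,z_{d-1}+\alpha,0).$$

Player 0 wins all infinite plays. The following is immediate from the way circuits are played.

**Remark 7.** *Suppose that $e$ is picked while the register vector is $z$. Let $y\in\mathbb Z^d$ and $T\in\mathbb Z$.*

1. *If $z\le y$ and $f_e(y,-T)\le0$, then Player 0 can ensure that she wins in this round or that the play continues with $\alpha\le T$.*
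2. *If $z\ge y$ and $f_e(y,-T)>0$, then Player 1 can ensure that he wins in this round or that the play continues with $\alpha>T$.*

Circuits cannot add two variables, but small circuits can average them.

**Lemma 8.** *For each $r\ge1$ there is a circuit $\mathrm{avg}$ of size $O(r)$, with weights of absolute value at most $2^r$, such that $\mathrm{avg}(u,v)=\lceil(u+v)/2\rceil$ whenever $|u-v|\le2^r$.*

*Proof.* For $i=r-1,\dots,1$, replace $(u,v)$ by
$$\bigl(\max(u,v)-2^{i-1},\ \min(u,v)+2^{i-1}\bigr).$$
This preserves the sum and turns $|u-v|\le2^{i+1}$ into $|u-v|\le2^i$. At the end $|u-v|\le2$, and the required value is $\min(\max(u,v),\min(u,v)+1)$. ∎

### 4.1 Reducing Circuit Games to Uniform Request-Response Games with Costs

We let each round cost a fixed amount plus $\alpha$. At its end, the oldest request is answered and posed again.

**Lemma 9.** *Consider a circuit game with $d$ registers whose circuits have depth at most $h$ and weights of absolute value at most $A$. Let $b=2d(A+2)(h+1)$. One can construct in polynomial time a uniform game $\mathcal G$ with $d$ pairs and positive costs such that Player 0 wins the circuit game if and only if she wins $\mathcal G$ with respect to $b$. The number of vertices of $\mathcal G$ is $O(d)$ times the total number of nodes and arcs of the circuits.*

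*Proof.* Let $L=A+2$ and $\Lambda=L(h+1)$, so that $b=2d\Lambda$. Let $\lambda(g)\le h$ be the length of a longest path from node $g$ to a sink. We read conditions modulo $d$.

For each vertex $q$ of the circuit game and each $i\in[d]$, the game $\mathcal G$ has a vertex $(q,i)$. It has the same owner as $q$ and requests condition $i-1$. There is also a vertex $\top$ that answers all conditions and has a loop of cost 1. For each edge $e=(q,q')$ and each $i\in[d]$, we add a copy of $f_e$ with the owners described above, connected as follows.

- An edge of cost $L(h+1-\lambda(g))-1$ leads from $(q,i)$ to the output node $g$.
- An arc of weight $a$ from $g$ to $g'$ gets cost $a+L(\lambda(g)-\lambda(g'))\ge2$. We split it into two edges of positive cost to avoid parallel edges.
- A sink labeled $\eta$ answers condition $i$. It has an edge of cost 1 to $(q',i+1)$.
- A sink labeled $\xi_c$ answers all conditions except $i+c$. It has an edge of cost $b-(d-c)\Lambda+1$ to $\top$.

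Plays start with a path of $d-1$ vertices that request $0,\dots,d-2$ in turn, followed by $(q_I,0)$, where $q_I$ is the initial vertex of the circuit game. Each of these $d-1$ edges costs $\Lambda$.

Plays and strategies of the two games correspond to each other. A path from $(q,i)$ to a sink with outcome weight $\alpha$ costs $\Lambda-1+\alpha$. So a completed round costs $\Lambda+\alpha<2\Lambda$. By induction, at $(q,i)$ with register vector $z$, the open request for condition $i+c$ has incurred cost
$$z_c+(d-1-c)\Lambda .$$

Every request is answered within $d$ rounds, counting the initial edges as rounds. Hence all requests answered before $\top$ cost at most $b$. If the play stops with outcome $(\xi_c,\alpha)$, the one remaining request costs
$$z_c+(d-1-c)\Lambda+(\Lambda-1+\alpha)+\bigl(b-(d-c)\Lambda+1\bigr)=b+z_c+\alpha .$$
Thus a play has cost at most $b$ if and only if Player 0 wins the corresponding play of the circuit game. ∎

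### 4.2 Reducing Queue Games to Circuit Games

A *queue game* of width $m\ge1$ and length $k\ge1$ is an arena in which each vertex $q$ carries two digits $\mathrm{rd}(q),\mathrm{wr}(q)\in[2^m]$. Both are 0 at the initial vertex. For a play $q_0q_1\cdots$, let $w_j=\mathrm{wr}(q_j)$ for $j\ge0$ and $w_j=0$ for $j<0$. Position $j$ is *correct* if $\mathrm{rd}(q_j)=w_{j-k}$. Player 0 wins if all positions are correct. This is a safety condition, so queue games are determined.

The next lemma is the core of our lower bounds. We keep the register vector on a hyperplane, on which no vector is better for Player 0 than another. If she reads a wrong digit, then no integer $\alpha$ leads to the next hyperplane, and Player 1 can push her beyond it.

**Lemma 10.** *Fix $d\ge3$ and let $m=d-2$. Consider a queue game of width $m$ whose length $k$ is a multiple of $m+1$. In time polynomial in $k$ and the size of its arena, one can construct a circuit game with $d$ registers that has the same arena and the same winner. Its circuits have size $O(k)$ and weights $O(2^k)$.*

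*Proof.* Define
$$\Phi(y_0,\dots,y_m)=y_0+\sum_{c=1}^m2^{c-1}y_c,\qquad S(q)=2^k\,\mathrm{wr}(q)-\mathrm{rd}(q).$$
The coefficients of $\Phi$ sum to $2^m$. For a register vector $z$, we write $\Phi(z)=\Phi(z_0,\dots,z_m)$. As $z_{m+1}=0$, comparing coefficients gives $\Phi(z_0,z_2,\dots,z_{m+1})+\Phi(z_1,z_2,\dots,z_{m+1})=\Phi(z)$. Therefore
$$\Phi(\mathrm{sh}(z,T))=\Phi(z)-\Phi(z_0,z_2,\dots,z_{m+1})+2^mT. \tag{1}$$

*The circuits.* Let $\mathrm{Av}(y_0,\dots,y_m)=\mathrm{avg}(\cdots\mathrm{avg}(\mathrm{avg}(y_0,y_1),y_2)\cdots,y_m)$. Nested ceilings collapse, so this circuit computes $\lceil\Phi(y_0,\dots,y_m)/2^m\rceil$ within the range of Lemma 8. For $e=(q,q')$, let $f_e=\max(g_e,g'_e)$, where
$$g_e=\mathrm{Av}(\xi_0-S(q),\xi_1,\dots,\xi_m),$$
$$g'_e=\mathrm{avg}\bigl(\mathrm{Av}(\xi_0+S(q')-S(q),\xi_2,\dots,\xi_{m+1}),\ \eta\bigr).$$

Put $R=(m+2)2^{k+m}$ and use Lemma 8 with $r=\lceil\log_2(4R)\rceil$. Then all averages are exact whenever the variables have absolute value at most $R$. For a register vector $z$ and an integer $T$ in this range, we obtain
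$$g_e(z)>0\iff\Phi(z)>S(q). \tag{2}$$
Also, $g'_e(z,-T)\le0$ if and only if $\Phi(z_0,z_2,\dots,z_{m+1})+S(q')-S(q)\le2^mT$. Together with (1), this shows:
$$\text{if }\Phi(z)=S(q),\text{ then}\quad f_e(z,-T)\le0\iff\Phi(\mathrm{sh}(z,T))\ge S(q'). \tag{3}$$

*The encoding of the queue.* The polynomial $p(X)=\sum_{i=0}^m2^{m-i}X^i$ satisfies $(2-X)p(X)=2^{m+1}-X^{m+1}$. Since $m+1$ divides $k$,
$$\gamma(X)=\sum_i\gamma_iX^i=(2-X)\,\frac{2^k-X^k}{2^{m+1}-X^{m+1}}$$
is an integer polynomial with $p(X)\gamma(X)=2^k-X^k$. Moreover, $\sum_i|\gamma_i|\le3(2^k-1)/(2^{m+1}-1)\le2^k$.

Given a play $q_0q_1\cdots$, let $\zeta_j=\sum_i\gamma_iw_{j-i}$ for $j\in\mathbb Z$. Let $Z_j$ be the register vector with entries
$$(Z_j)_c=\zeta_j+\zeta_{j-1}+\dots+\zeta_{j-(m-c)}\qquad(0\le c\le m).$$
It depends only on $q_0\cdots q_j$. We have $Z_0=0$ and $Z_{j+1}=\mathrm{sh}(Z_j,\zeta_{j+1})$. Furthermore,
$$\Phi(Z_j)=\sum_{i=0}^m2^{m-i}\zeta_{j-i}=2^kw_j-w_{j-k},$$
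and hence
$$S(q_j)-\Phi(Z_j)=w_{j-k}-\mathrm{rd}(q_j). \tag{4}$$
This difference has absolute value less than $2^m$, and it is zero exactly if position $j$ is correct.

Since $|\zeta_j|\le2^{k+m}$, all numbers within distance 1 of an entry of some $Z_j$ have absolute value at most $R$. We apply (2) and (3) only to such numbers.

*Suppose that Player 0 wins the queue game.* She picks edges according to a winning strategy, so all positions are correct. She maintains $z\le Z_j$ at $q_j$. Let $e=(q_j,q_{j+1})$. By (3) and (4), $f_e(Z_j,-\zeta_{j+1})\le0$. By Remark 7, she wins in this round or ensures $\alpha\le\zeta_{j+1}$. In the latter case, $\mathrm{sh}(z,\alpha)\le Z_{j+1}$.

*Suppose that Player 1 wins the queue game.* He picks edges according to a winning strategy. As long as all positions are correct, he maintains $z\ge Z_j$ at $q_j$. Let $e=(q_j,q_{j+1})$, and let $T$ be the least integer with $\Phi(\mathrm{sh}(Z_j,T))\ge S(q_{j+1})$. By (1),
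$$\Phi(\mathrm{sh}(Z_j,T))=\Phi(Z_{j+1})+2^m(T-\zeta_{j+1}),$$
so (4) yields $T\in\{\zeta_{j+1},\zeta_{j+1}+1\}$. By (3), $f_e(Z_j,-(T-1))>0$. Thus he wins in this round or ensures $\alpha\ge T$. In the latter case, the new register vector is at least $y=\mathrm{sh}(Z_j,T)$.

If position $j+1$ is correct, then $T=\zeta_{j+1}$ and $y=Z_{j+1}$, so the invariant is preserved. Unless he wins earlier, some position $j+1$ is incorrect. Then $\Phi(y)\equiv\Phi(Z_{j+1})\not\equiv S(q_{j+1})\pmod{2^m}$, and so $\Phi(y)>S(q_{j+1})$. Whichever edge $e'$ is picked next, $g_{e'}(y)>0$ by (2). Player 1 moves into $g_{e'}$. As this subcircuit does not contain $\eta$, he wins there. ∎

Queue games simulate alternating machines with almost no loss of space. An *$\ell$-cell machine* is an alternating Turing machine without input whose only tape has $\ell$ binary cells, initially 0. It accepts if the existential player can avoid the rejecting state forever. Every other state has a transition for each scanned bit; in particular, accepting states idle.

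**Lemma 11.** *Fix $d\ge3$. Given an $\ell$-cell machine, one can construct a uniform game $\mathcal G$ with $d$ pairs and positive costs, and a bound $b=O(\ell\,2^{\ell/(d-2)})$, such that the machine accepts if and only if Player 0 wins $\mathcal G$ with respect to $b$. The construction takes time polynomial in $\ell$ and the size of the machine.*

*Proof.* Let $m=d-2$, and let $k$ be the least multiple of $m+1$ with $(k-1)m\ge\ell$. Then $k=\ell/m+O(1)$. By Lemmas 9 and 10, it suffices to build an equivalent queue game of width $m$ and length $k$.

Pad the tape and cut it into digits $1,\dots,k-1$ of $m$ cells each. Digit 0 is a dummy that is always 0. Position $j$ of a play handles digit $j\bmod k$, and one sweep over all digits simulates one step. A vertex stores $j\bmod k$, the digit rd, the state and head position of the machine, the write operation pending from the previous step, and the scanned bit once it is known.

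Player 0 makes the moves into positions $j\not\equiv0\pmod k$, choosing rd freely. The digit wr is rd with the pending write applied, if that concerns this digit. The scanned bit is taken from wr when the digit under the head passes. The move into the dummy position is made by Player 0 if the state is existential and by Player 1 otherwise, and it selects a transition. If the state is rejecting, it leads instead to a sink with $\mathrm{rd}=1$ and $\mathrm{wr}=0$, where Player 0 loses.

A wrong choice of rd loses for Player 0, and otherwise the simulation is faithful. ∎

## 5 Applications

We first complete the classification, and then turn to running time and memory.

### 5.1 The Complexity of the Threshold Problem

**Theorem 12.** *With costs and bounds in binary, the threshold problem for request-response games with costs and $d$ pairs is*

1. *P-complete for $d=1$, also for uniform games,*
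2. *NP-complete for uniform games with $d=2$,*
3. *PSpace-complete for $d=2$, and*
4. *ExpTime-complete for each $d\ge3$, also for uniform games.*

*Proof.* Membership follows from Theorem 5 and Proposition 2. It remains to show hardness.

1\. Solving reachability games is P-hard. Let the initial vertex pose the request, let the targets answer it, and let all costs be 0.

2\. We enumerate assignments by folding, as in [10], and search through them by a fixed-point iteration, as in [9]. Let $\varphi$ be a formula in conjunctive normal form over $x_1,\dots,x_k$. Define circuit nodes $u_k=\xi_0-2^k$ and $\bar u_k=\eta+2^k$ and, for $i=k,\dots,1$,
$$u_{i-1}=\max(u_i,\bar u_i)-2^{i-1},\qquad\bar u_{i-1}=\min(u_i,\bar u_i)+2^{i-1}.$$
Represent the literal $x_i$ by $u_i+1$ and the literal $\neg x_i$ by $\bar u_i+1$. Let $f(\xi_0,\eta)$ be the maximum, over the clauses, of the minimum of their literals.

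On input $(T,-T)$, we have $\bar u_i=-u_i$ and $u_{i-1}=|u_i|-2^{i-1}$. If $f(T,-T)\le0$, then setting $x_i$ to true exactly when $u_i<0$ satisfies $\varphi$.

Conversely, take a satisfying assignment. Let $u_0=0$ and $u_i=\pm(u_{i-1}+2^{i-1})$, with the negative sign exactly when $x_i$ is true. By induction, $0<|u_i|<2^i$ for $i\ge1$. These are the values of the nodes on input $(T,-T)$ for $T=u_k+2^k>0$, and so $f(T,-T)\le0$.

Consider the circuit game with two registers that has one vertex and a loop carrying $f$. A completed round replaces $z_0$ by $\alpha$. If $\varphi$ is satisfiable, then Player 0 wins by maintaining $z_0\le T$, using Remark 7. Otherwise $f(z_0,-z_0)>0$ for all $z_0$, so in each round Player 1 wins or strictly increases $z_0$. Since $\alpha$ is bounded, he eventually wins. Lemma 9 completes the reduction.

3\. We use quantified subset sum, which is PSpace-complete [15]. Given $a_1,\dots,a_k,T\in\mathbb N$ in binary, it asks whether $\exists x_1\forall x_2\cdots\sum_ia_ix_i=T$ holds, where the $x_i$ range over $\{0,1\}$. Let $b=\sum_ia_i$; we may assume $T\le b$.

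The initial vertex requests both conditions. The players then choose the $x_i$ in turn along a chain of binary choices. The choice $x_i=1$ has costs $(a_i,0)$, and $x_i=0$ has costs $(0,a_i)$. A last edge with costs $(b-T,T)$ leads to a sink that answers both conditions. The two requests cost $b\pm(\sum_ia_ix_i-T)$. Both are at most $b$ exactly if the sum equals $T$.

4\. ExpTime equals alternating polynomial space [6]. Hence each language in ExpTime reduces in polynomial time to acceptance by $\ell$-cell machines, with $\ell$ in unary. Now apply Lemma 11. ∎

In *Streett games with costs*, the cost of a play is the limit superior, over its positions, of the cost of the requests posed there. Their threshold problem is in ExpTime [18].

**Corollary 13.** *The threshold problem for Streett games with costs in binary is ExpTime-complete already for three pairs with a single cost function.*

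*Proof.* In the game of Lemma 9, replace the loop at $\top$ by an edge to the initial vertex. The winner of the circuit game restarts a winning strategy after each visit to $\top$. If that is Player 0, no request costs more than $b$. If it is Player 1, infinitely many do. ∎

### 5.2 A Lower Bound on the Running Time

We combine Lemma 11 with the time hierarchy theorem, an approach used for pebble games by Adachi, Iwata, and Kasai [1]. To lose nothing in the exponent, we simulate time $2^\ell$ with only $\ell$ cells. The simulation adapts the recursive recentering of tapes due to Hennie and Stearns [11] and Pippenger and Fischer [13].

**Lemma 14.** *Fix a deterministic multi-tape Turing machine $M$. Given an input $x$ and some $\ell>|x|$ such that $M$ halts on $x$ within $2^\ell$ steps, one can construct in time polynomial in $\ell$ an $\ell$-cell machine that accepts if and only if $M$ accepts $x$.*

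*Proof.* Let $M$ idle after halting, and let its tapes be indexed by $\mathbb Z$, with all heads starting at 0. The *content* of a cell is its symbol, together with the state of $M$ if the cell is scanned.

A *block* $I$ of level $j\le\ell$ and index $a\in[2^{\ell-j}]$ is the time interval $[a2^j,(a+1)2^j]$. The block of level $\ell$ is the *root*. The *moments* of $I$ are its start, its end, and, if $j\ge1$, its middle.

On each tape, let $o(I)$ be the head position at the start of $I$, rounded down to a multiple of $2^j$. The *window* of $I$ consists of the cells $o(I)+p$ with *offset* $-4\cdot2^j\le p<4\cdot2^j$. The head stays in this window during $I$. If $J$ is a half of $I$, then $o(J)=o(I)+\delta2^{j-1}$ for some $\delta\in\{-1,0,1,2\}$. In particular, the window of $J$ lies within that of $I$.

A *claim* asserts the content of a window cell, given by a tape and an offset, at a moment of a block. The existential player first claims that a cell of her choice carries the accepting state at the end of the root. Claims are processed as follows.

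1. A claim at the start of the root is checked against $x$.
2. For a claim at the end of a block of level 0, she states the contents of all its window cells on all tapes at its start. These must yield the claim by one step of $M$. Her opponent picks one of them as the next claim.
3. A claim at the start of a half $J$ of $I$ becomes the same claim at the moment of $I$ at which $J$ starts.
4. For a claim at the middle or end of a block $I$ of positive level, let $J$ be the half ending at that moment. If the cell is in the window of $J$, the claim passes to the end of $J$. Otherwise the cell is not visited during $J$, and the claim passes to the moment of $I$ at which $J$ starts.

Rules 3 and 4 need $\delta$ to convert offsets. She announces it, and her opponent may challenge it. In that case she must claim that some cell with offset in $[\delta2^{j-1},(\delta+1)2^{j-1})$ is scanned at the moment of $I$ at which $J$ starts. Here $j$ is the level of $I$. The old claim is then discarded.

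List the moments of all blocks recursively: the start of $I$, those within its first half, its middle, those within its second half, and its end. Each rule and each challenge moves backwards in this list. By induction, she wins from a claim exactly if it is true.

The tape holds the $\ell-j$ bits of $a$ and the $j$ bits of $p\bmod2^j$. The finite control holds $j$, the number $\lfloor p/2^j\rfloor$, and the remaining constant amount of data. Passing between $I$ and $J$ changes the offset by a multiple of $2^{j-1}$. So the lowest $j-1$ bits stay in place, and a single cell switches between holding a bit of the offset and a bit of the index. A challenge overwrites the offset. The check in rule 1 compares the offset with the positions of $x$. All this needs only polynomially many states. ∎

**Theorem 15.** *Let $d\ge3$ and $0<\varepsilon<1$. No deterministic multi-tape Turing machine solves the threshold problem for uniform games with $d$ pairs in time $(b+1)^{d-2-\varepsilon}|\mathcal G|^{O(1)}$.*

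*If $d\ge4$, then none solves it in time $O(|\mathcal G|^{d-2-\varepsilon})$ for games with $d$ pairs in which every edge costs 1, even if $b\le|\mathcal G|$.*

*Proof.* By the time hierarchy theorem [11], some language is decidable in time $O(2^N)$, but not in time $O(2^N/N^2)$, where $N$ is the length of the input. Apply Lemmas 14 and 11 with $\ell=N+O(1)$. In polynomial time, this gives an equivalent instance with $b=O(N2^{N/(d-2)})$. An algorithm as in the first statement would decide the language in time $2^{(1-\varepsilon/(d-2))N}N^{O(1)}$, a contradiction.

For the second statement, subdivide all edges into edges of cost 1, which is possible as all costs are positive. The new game has at least $b$ vertices. Its size and the time to build it are at most $2^{N/(d-2)}N^{O(1)}$. Since $d-2\ge2$, we obtain the same contradiction. ∎

Thus, even with unit costs, the degree of the polynomial running time must grow with $d$. This is in contrast to qualitative request-response games [16].

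### 5.3 Lower Bounds on the Size of Strategies

Finally, neither exponent in Theorem 6 can be lowered.

**Theorem 16.** *Fix $d$.*

1. *If $d\ge2$, then for infinitely many $b$ there is a game with $d$ pairs and $O(\log b)$ vertices that Player 0 wins with respect to $b$, but only with strategies of size $\Omega(b^{d-1})$.*
2. *If $d\ge3$, then for infinitely many $b$ there is a uniform game with $d$ pairs and $O(\log^2b)$ vertices that she wins with respect to $b$, but only with strategies of size $\Omega((b/\log b)^{d-2})$.*

*Proof.* 1. Let $N=2^k-1$ and $b=(d-1)N$. The initial vertex requests all conditions. Player 1 picks $x_0,\dots,x_{d-2}\in[2^k]$ bit by bit. Setting bit $i$ of $x_c$ to 1 costs $2^i$ for condition $c$, and setting it to 0 costs $2^i$ for condition $d-1$. Player 0 then picks $y_0,\dots,y_{d-2}$ in the same way. A last edge costs $(d-2)N$ for each condition other than $d-1$ and leads to a sink that answers all conditions. All other costs are 0.

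The bound is met exactly if $x_c+y_c\le N$ for all $c$ and $\sum_c(x_c+y_c)\ge(d-1)N$. This means $y_c=N-x_c$ for all $c$. Her choices are determined by her memory state when her turn begins, so she needs $2^{k(d-1)}$ states.

2\. Let $m=d-2$ and let $k$ be a multiple of $m+1$. Consider the following queue game. Player 1 writes arbitrary digits $w=w_1\cdots w_{k-1}$, with $\mathrm{rd}=0$ throughout. The play then reaches a fixed vertex $q_k$ with $\mathrm{rd}=\mathrm{wr}=0$. Afterwards, Player 0 chooses rd freely forever, with $\mathrm{wr}=0$. She wins this game. Lemmas 10 and 9 turn it into a uniform game with $O(k^2)$ vertices and $2^k\le b=O(k2^k)$.

We use the notation from the proof of Lemma 10. The vector $Z_k=Z_k(w)$ determines $w$. Indeed, for $j\ge k$,
$$\Phi(\mathrm{sh}(Z_j,0))+2^m\zeta_{j+1}=\Phi(Z_{j+1})=-w_{j+1-k}.$$
Reading this modulo $2^m$, we see that $Z_j$ determines $w_{j+1-k}$, and hence $\zeta_{j+1}$ and $Z_{j+1}$.

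Let $\sigma$ be a finite-state strategy of cost at most $b$. For each $w$, let Player 1 write $w$ and play the circuits as in that proof. He cannot win against $\sigma$. So the play reaches $(q_k,k\bmod d)$ with a register vector that is at least $Z_k(w)$.

Suppose that two words $w\ne w'$ lead to the same memory state there. The vectors $Z_k(w)$ and $Z_k(w')$ are distinct, and $\Phi$ has the value $S(q_k)$ on both. So their componentwise maximum $y$ satisfies $\Phi(y)>S(q_k)$. By (2), Player 1 can force against $\sigma$ an outcome $(\xi_c,\alpha)$ with $y_c+\alpha>0$ in the next round. This continuation is consistent with $\sigma$ after both prefixes, and Player 0 loses after at least one of them, a contradiction.

Hence $\sigma$ has at least $2^{m(k-1)}=\Omega((b/\log b)^{d-2})$ states. ∎

## 6 Conclusion

We have determined the complexity of the threshold problem for request-response games with costs in binary for every fixed number of pairs. Three pairs and one cost function already give the full hardness of the problem. With two pairs, it is NP-complete or PSpace-complete, depending on whether they share their cost function. We have also found the optimal exponent of $b$ in the size of strategies for Player 0, for all games and for uniform ones.

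Two questions remain. First, we have not determined the exact exponent of $b$ in the running time: Theorem 15 only bounds it from below by $d-2$, and it concerns multi-tape Turing machines. Second, our certificates require every request to be answered, so they do not apply directly to Streett games with costs. We leave open the complexity of the threshold problem for such games with two pairs.
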